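# Pay the Unpaid: A Short Proof of Fair Revenue Approximation in Data Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data market sells bundles of datasets and splits the proceeds among the sellers by Shapley shares. Joseph, Song, and Chaudhury (AAMAS 2026) asked for high revenue subject to a compensation threshold for each of $m$ sellers. For submodular utilities, they obtained an $\tilde O(\log m)$ bi-criteria approximation through the Plotkin–Shmoys–Tardos framework. We give a short proof based on one rule: keep selling the data of the sellers who are still owed money.

Consider a feasible instance with monotone submodular utilities, given by value oracles, in which every nonzero payment for a single dataset is at least one unit of money. We deterministically obtain half of the optimal revenue and a $1/O(\log m\cdot\log\mu_{\max})$ fraction of every threshold, where $\mu_{\max}$ is the largest price per unit of accuracy. Randomization removes the factor $\log m$. We also show that some convention on the unit of money is unavoidable unless P = NP.

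**CCS CONCEPTS:** • Theory of computation → Algorithmic game theory.

**KEYWORDS:** Data markets; Shapley share; bi-criteria approximation

## 1 INTRODUCTION

Machine learning models are often trained on data that their builders do not own. A data market [1] serves such buyers from the datasets of many sellers, charges for the gain in accuracy, and credits each seller with her contribution. When datasets overlap, the choice of bundle can matter little for the total revenue and a great deal for how it is divided. Joseph, Song, and Chaudhury [7] therefore introduced Fair-Revenue-Max, in which the market maximizes revenue while paying each seller $j$ at least a threshold $\tau_j$.

Their main algorithmic result [7, Theorem 2] concerns submodular utilities. It finds, in polynomial time, revenue $\mathrm{OPT}/\eta$ and compensations $\tau_j/\eta$ with $\eta\in\tilde O(\log m)$, where the tilde hides a logarithm of $\mu_{\max}$. They obtain it by applying the Plotkin–Shmoys–Tardos (PST) framework [11] to an exponentially large linear program, with oracles designed for that purpose.

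In this paper, we replace that machinery with one observation. Suppose the market sells exactly the datasets of the sellers who are still owed money. Then all revenue goes toward the outstanding debt, and feasibility forces the revenue per sale to be at least that debt. So the debt decays exponentially, however the shares happen to be divided.

### 1.1 Our Contributions

**The Setting.** There are $n$ buyer types and a set $N$ of $m$ sellers. Type $i$ gains accuracy $u_i(S)\in[0,1]$ from a bundle $S\subseteq N$ and pays $f_i(S)=\mu_i u_i(S)$. Write $f=\sum_i f_i$, $\mu_{\max}=\max_i\mu_i$, and $H_m=1+\frac12+\dots+\frac1m$. The extended abstract [7] describes the program in words, and Section 2 gives our formalization of it.

**Computational Results.** Multiplying all $\mu_i$ and $\tau_j$ by a constant changes $\mu_{\max}$ but not the problem. A bound involving $\log\mu_{\max}$ thus presupposes a unit of money, which [7] leaves implicit. We first show that this cannot be dispensed with.

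**Theorem 1.** *Fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm pays every seller $\tau_j/m^{1-\varepsilon}$ on all feasible instances. This holds even for one buyer type with $\mu_1=1$ and an explicitly given weighted coverage utility.*

We therefore state the main theorem with a scale-free parameter $\Delta$. Every feasible instance satisfies its hypothesis for some $\Delta$.

**Theorem 2.** *Consider a feasible instance with monotone submodular utilities given by value oracles. Let $\Delta\ge1$ satisfy at least one of the following conditions:*

- *(A) $u_i(N)\le\Delta\, u_i(\{j\})$ whenever $u_i(\{j\})>0$;*
- *(B) $f(N)\le\Delta\, f(\{j\})$ whenever $\tau_j>0$.*

*A deterministic polynomial-time algorithm finds an allocation with revenue at least $\mathrm{OPT}/2$ that pays every seller $j$ at least $\tau_j/\eta$, where*
$$\eta=2H_m(1+\ln\Delta).$$
*A randomized algorithm achieves $\eta=4(1+\ln\Delta)$ with probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$.*

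Once a unit of money is fixed, this gives the theorem of [7], with a better revenue guarantee.

**Corollary 3.** *Consider a feasible instance with monotone submodular utilities given by value oracles.*

1. *If every nonzero payment $f_i(\{j\})$ is at least $1$, Theorem 2 holds with $\Delta=\max\{1,\mu_{\max}\}$. Thus $\eta\in\tilde O(\log m)$ deterministically, for arbitrary thresholds and any number of buyer types.*
2. *If instead every nonzero threshold is at least $1$, Theorem 2 holds with $\Delta=\max\{1,\sum_i\mu_i\}$.*

In the second convention, $\sum_i\mu_i$ is an average price if the $\mu_i$ incorporate type frequencies that sum to one. For unweighted types it can be $n\mu_{\max}$, and the hidden logarithm is then $\log(n\mu_{\max})$.

The proof uses no multiplicative weights, no oracle for weighted sums of Shapley shares, and no search for OPT. Under (B), which covers the case of one buyer type, it solves no linear program. Under (A), one standard polymatroid computation first divides the thresholds among the types.

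### 1.2 Related Work

The problem and the $\tilde O(\log m)$ guarantee are due to [7]. That version contains no proofs, so our comparison is with its description of the method. The closest detailed argument we know is by Bhaskara et al. [4]. They combine PST with an approximate oracle for weighted Shapley shares to obtain a logarithmic approximation for data exchange, and they use coverage utilities to prove hardness. Akrami and Chaudhury [2] compute reciprocal, core-stable fractional exchanges by withdrawing data from full sharing, which is a different objective.

Our ingredients are classical. The integral in Lemma 5 follows the analysis of greedy covering [9, 13], and discarding satisfied constraints is familiar from covering algorithms [14]. The shrinking set of sellers resembles a Moulin mechanism [10], although we remove those who have been paid rather than those who cannot pay. Lemma 4(b) goes back to Shapley [12], and the inequalities it yields define Edmonds's polymatroids [5]. In Lemma 6, the harmonic argument is standard in item pricing [3], and the sampling argument is a standard way to estimate Shapley shares [1, 8]. Our contribution is to see that these pieces suffice.

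## 2 PRELIMINARIES

Each $u_i$ is monotone and submodular with $u_i(\emptyset)=0$, and each $\mu_i$ is positive. The $f_i$ and $f$ are then also monotone and submodular. All inputs and oracle answers are rationals of polynomial length. For a vector $y$, write $y(R)=\sum_{j\in R}y_j$.

For a set function $g$ and $j\in S$, the *Shapley share* $\psi_j(g,S)$ is the expectation of $g(P\cup\{j\})-g(P)$, where $P$ is the set of predecessors of $j$ in a uniformly random order of $S$. The share is zero for $j\notin S$, and it is linear in $g$.

An *allocation* gives bundle $S$ to type $i$ with probability $x_{i,S}$, and is output as a list of its nonzero entries. Fair-Revenue-Max is the program

$$
\begin{aligned}
\max\quad&\sum_{i,S}x_{i,S}\,f_i(S)\\
\text{s.t.}\quad&\sum_{i,S}x_{i,S}\,\psi_j(f_i,S)\ge\tau_j&&\text{for all } j,\\
&\sum_S x_{i,S}\le1&&\text{for all } i,\\
&x\ge0.
\end{aligned}
$$

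By monotonicity, $\mathrm{OPT}\le f(N)$.

**Lemma 4.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $R,S\subseteq N$.*

*(a) For $j\in S$, we have $\psi_j(g,S)\ge g(S)-g(S\setminus\{j\})\ge0$ and $\psi_j(g,S)\ge g(\{j\})/m$.*

*(b) We have $\sum_{j\in R}\psi_j(g,S)\le g(R)$, with equality if $R=S$.*

*Proof.* (a) The marginal contribution of $j$ is smallest when she comes last. It equals $g(\{j\})$ when she comes first, which has probability at least $1/m$.

(b) Fix an order of $S$. Deleting the sellers outside $R$ can only raise the marginal contributions of the others, which then telescope to $g(R\cap S)\le g(R)$. If $R=S$, nothing is deleted. Now average over the orders. ∎

## 3 THE APPROXIMATION ALGORITHM

In Sections 3.1 and 3.2, $g$ is as in Lemma 4.

### 3.1 Paying the Unpaid

An *$\alpha$-offer* for $R\subseteq N$ is a bundle $S\subseteq R$ together with a vector $c$ such that
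$$0\le c_j\le\psi_j(g,S)\ \text{ for all } j,\qquad c(R)\ge g(R)/\alpha .$$
The example to keep in mind is $S=R$ with $c_j=\psi_j(g,R)$, which is a $1$-offer by Lemma 4(b). We allow other offers only because exact shares may be hard to compute.

Given targets $y\ge0$, the algorithm maintains the vector $d$ of outstanding debts.

> **Pay-the-Unpaid.** Start with $d=y$. While $R=\{j:d_j>0\}$ is nonempty:
> 1. Take an $\alpha$-offer $(S,c)$ for $R$.
> 2. Sell $S$ for time $t=\min\{d_j/c_j: c_j>0\}$, and set $d\leftarrow d-tc$.

**Lemma 5.** *Suppose that $y(R)\le g(R)$ for all $R$, and that $g(N)\le\Delta\,g(\{j\})$ whenever $y_j>0$, where $\Delta\ge 1$. Then the algorithm stops within $m$ rounds. Its bundles $S_k$ and times $t_k$ satisfy*
$$\sum_k t_k\,\psi_j(g,S_k)\ge y_j\ \text{ for all } j,\qquad \sum_k t_k\le\alpha(1+\ln\Delta).$$

*Proof.* Assume $y\neq0$, as otherwise there are no rounds. In each round $g(R)\ge y(R)>0$, so $c\ne0$. Since $c$ vanishes outside $R$, the round keeps $d\ge0$ and clears at least one more debt. Hence there are at most $m$ rounds. At the end, $y$ is the sum of the vectors $tc$, which gives the first inequality.

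Let $\gamma=g(N)/\Delta$, and consider a round that lowers the total debt $d(N)$ from $D$ to $D'$. We have $g(R)\ge y(R)\ge D$. Also $g(R)\ge g(\{j\})\ge\gamma$ for any $j\in R$. Since $D-D'=t\,c(R)\ge t\,g(R)/\alpha$,
$$t\le\alpha\,\frac{D-D'}{\max\{D,\gamma\}}\le\alpha\int_{D'}^{D}\frac{dz}{\max\{z,\gamma\}}.$$
The total debt starts at $y(N)\le g(N)=\Delta\gamma$. Summing over the rounds gives
$$\sum_k t_k\le\alpha\int_0^{\Delta\gamma}\frac{dz}{\max\{z,\gamma\}}=\alpha(1+\ln\Delta).\qquad∎$$

### 3.2 Offers from Value Queries

**Lemma 6.** *Let $R$ be nonempty, with $g(\{j\})>0$ for all $j\in R$. Using value queries to $g$, one can find*

*(a) an $H_m$-offer for $R$, deterministically in polynomial time;*

*(b) a $2$-offer for $R$, with probability at least $1-\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* (a) Starting from $R$, repeatedly delete the seller whose deletion lowers $g$ the least. Let $R_k$ be the set when $k$ sellers remain, and let $\ell_k=g(R_k)-g(R_{k-1})$. Choose $k$ to maximize $k\ell_k$. Then
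$$g(R)=\sum_{r=1}^{|R|}\ell_r\le H_m\cdot k\ell_k .$$
Take $S=R_k$, with $c_j=\ell_k$ on $S$ and $c_j=0$ elsewhere. For $j\in S$, the deletion rule and Lemma 4(a) give $\ell_k\le g(S)-g(S\setminus\{j\})\le\psi_j(g,S)$.

(b) Take $S=R$ and draw $K=\lceil3m\ln(m/\varepsilon)\rceil$ independent random orders of $R$. For $j\in R$, let $c_j$ be half of her average marginal contribution. By telescoping, $c(R)=g(R)/2$. Each sampled contribution of $j$ lies in $[0,g(\{j\})]$ and has mean $\psi_j(g,R)\ge g(\{j\})/m$. By the Chernoff bound, the average exceeds twice this mean with probability at most $e^{-K/(3m)}\le\varepsilon/m$. A union bound over $j$ finishes the proof. ∎

### 3.3 Proof of Theorem 2

Given $(g,y)$ as in Lemma 5, run the algorithm with the offers of Lemma 6. That lemma applies because every unpaid seller has $g(\{j\})\ge y_j>0$. Let $T=\sum_kt_k$, and define a lottery $L(g,y)$ that picks $N$ with probability $1/2$ and $S_k$ with probability $t_k/(2T)$. If $y=0$, it always picks $N$. By Lemma 5,

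$$\mathbb E\,g(S)\ge \frac{g(N)}2,\qquad \mathbb E\,\psi_j(g,S)\ge \frac{y_j}{\eta},\qquad\text{where }\eta=2\alpha(1+\ln\Delta).\tag{1}$$

The choices $\alpha=H_m$ and $\alpha=2$ give the two values of $\eta$ in the theorem.

It remains to choose $g$ and $y$. Let $x$ be any feasible allocation, and put $y^i_j=\sum_Sx_{i,S}\,\psi_j(f_i,S)$. By Lemma 4, these vectors satisfy

$$y^i\ge0,\qquad y^i(R)\le f_i(R)\ \text{ for all } i,R,\qquad\sum_iy^i\ge\tau.\tag{2}$$

*Under (B).* Summing (2) over $i$ gives $\tau(R)\le f(R)$ for all $R$, so Lemma 5 applies to $(f,\tau)$. Give every type the lottery $L(f,\tau)$. By (1) and the linearity of shares, the revenue is at least $f(N)/2\ge\mathrm{OPT}/2$, and seller $j$ receives at least $\tau_j/\eta$.

*Under (A).* We use two standard facts [6]. A submodular function given by a value oracle can be minimized in polynomial time. A feasible linear system with coefficients of polynomial length can be solved in polynomial time, given a polynomial-time separation routine.

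System (2) is feasible, has $nm$ variables, and is separated by minimizing $f_i(R)-y^i(R)$ over $R$ for each $i$. So we can compute a solution $(y^i)$. If $y^i_j>0$, then $f_i(\{j\})>0$, so by (A) Lemma 5 applies to $(f_i,y^i)$. Give type $i$ the lottery $L(f_i,y^i)$. Summing (1) over $i$ gives the same two guarantees.

*Running time.* At most $nm$ offers are computed. In the randomized version, use fresh samples for each, with $\varepsilon=\delta/(nm)$. The equations for the debts cleared in successive rounds form a nonsingular triangular system in the $t_k$, so all numbers have polynomial length. ∎

**Proof of Corollary 3.** In case 1, whenever $f_i(\{j\})>0$ we have $f_i(N)\le\mu_{\max}\le\mu_{\max}f_i(\{j\})$, which gives (A). In case 2, whenever $\tau_j>0$, system (2) gives $f(\{j\})\ge\tau_j\ge1$. Since $f(N)\le\sum_i\mu_i$, condition (B) follows. ∎

**Remark (other sharing rules).** The deterministic guarantee also holds for every nonnegative, cross-monotone rule that divides $f_i(S)$ exactly among the members of $S$. Cross-monotone means that no remaining seller's share falls when the bundle shrinks. Such a rule satisfies Lemma 4(b). Taking $R=S\setminus\{j\}$ there gives the first inequality of Lemma 4(a). The deterministic proof uses nothing else about the shares, once the shares for $f$ are defined as the sums of those for the $f_i$.

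## 4 WHY A UNIT OF MONEY IS NEEDED

This section is not used in the proof of Theorem 2. It relies on two published results.

- For every $\varepsilon>0$, approximating the chromatic number $\chi$ of an $m$-vertex graph within $m^{1-\varepsilon}$ is NP-hard [15].
- If a listed family of sets has a fractional cover of an $m$-element universe of weight $W$, the greedy algorithm finds a cover with at most $(1+\ln m)W$ sets [9].

**Proof of Theorem 1.** Let $G$ be a graph on $N=\{1,\dots,m\}$. Let $C_j$ consist of $j$ and its neighbors of smaller index, and put $w_j=(m+1)^{-j}$. The single buyer has $\mu_1=1$ and utility
$$u(S)=\sum_{j\,:\,S\cap C_j\ne\emptyset}w_j\ \le 1 .$$
The Shapley rule divides $w_l$ equally among the members of $S\cap C_l$. Seller $j$ belongs to $C_l$ only if $l\ge j$, and $\sum_{l>j}w_l\le w_j/m$. Hence, for $j\in S$,
$$\frac{w_j}{|S\cap C_j|}\le\psi_j(u,S)\le\frac{2w_j}{|S\cap C_j|}.\tag{3}$$

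Set $\tau_j=w_j/k$ with $k=\chi(G)$. This instance is feasible: sell a uniformly random class of a $k$-coloring. In such a class $S$, every $j\in S$ has $S\cap C_j=\{j\}$.

Now suppose an allocation $x$ pays every seller at least $\tau_j/\eta$. By (3),
$$\sum_{S\ni j}\frac{x_S}{|S\cap C_j|}\ge\frac1{2k\eta}\qquad\text{for all } j.$$
For each $S$ in the support of $x$, color $G[S]$ greedily in increasing order of index. Vertex $j$ receives a color numbered at most $|S\cap C_j|$. Give the $r$-th color class the weight $2k\eta\,x_S/r$. These independent sets cover every vertex with weight at least $1$, and their total weight is at most $2k\eta H_m$. Greedy covering therefore yields a coloring of $G$ with at most $2\eta H_m(1+\ln m)\,\chi(G)$ colors.

We do not know $\chi(G)$, so we try every $k\le m$, stop each run at its polynomial time bound, and keep the best valid coloring. For $\eta=m^{1-\varepsilon}$ and large $m$, this approximates $\chi(G)$ within $m^{1-\varepsilon/2}$, which implies P = NP. ∎

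## 5 SUMMARY AND FUTURE DIRECTIONS

For feasible instances with monotone submodular utilities, selling the data of the unpaid sellers meets all thresholds up to a factor logarithmic in $\Delta$. Our deterministic implementation with value queries costs a further factor $H_m$. Reserving half of the probability for the full bundle secures half of the optimal revenue.

Two questions remain. The first is whether a deterministic algorithm with only value queries can avoid the factor $H_m$. The second is whether a constant factor is achievable when $\Delta$ is polynomial in $m$. Theorem 1 does not exclude this, because its instances have exponentially large $\Delta$.
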